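# A Short Proof of the Existence of Intrinsic Relative Pareto Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the Bao–Mordukhovich existence theorem for intrinsic relative minimizers. It concerns set-valued mappings between Asplund spaces that are epiclosed, are quasibounded from below, and satisfy the refined subdifferential Palais–Smale condition. The ordering cone is closed and convex, is not a subspace, and has nonempty intrinsic relative interior. We show that the image of the mapping plus the cone is closed, and we obtain a minimizer from the last point of this set on a descending ray. Apart from elementary convex analysis, only the scalar Ekeland principle and the fuzzy sum rule are used. The limiting monotonicity assumption of the original theorem turns out to be unnecessary.

**Keywords:** Multiobjective optimization, relative Pareto minimizers, existence theorems, Palais–Smale condition, Asplund spaces

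**Mathematics Subject Classification (2020):** 90C29, 49J52, 49J53

## 1 Introduction

This note deals with the *existence of solutions* to multiobjective problems of the form

$$\text{minimize } F(x),\quad x\in X,$$

where $F\colon X\rightrightarrows Z$ is a set-valued mapping with nonempty graph between real Banach spaces. Empty values are allowed and can encode constraints. The space $Z$ is ordered by a closed convex cone $\Theta$, not necessarily pointed: $z_1\le z_2$ means $z_2-z_1\in\Theta$.

Since ordering cones often have empty interior, Bao and Mordukhovich [2] introduced solution concepts based on relative interiors. The *intrinsic relative interior* of $\Theta$ is

$$\operatorname{iri}\Theta:=\{\theta\in\Theta\mid \operatorname{cone}(\Theta-\theta)\text{ is a linear subspace of }Z\},$$

where $\operatorname{cone}S:=\{\lambda s\mid\lambda\ge0,\ s\in S\}$. When $\operatorname{iri}\Theta\ne\emptyset$, a pair $(\bar x,\bar z)\in\operatorname{gph}F$ is called an *intrinsic relative minimizer* of $F$ if

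$$(\bar z-\operatorname{iri}\Theta)\cap F(X)=\emptyset,\qquad F(X):=\bigcup_{x\in X}F(x).\tag{1.1}$$

*Primary relative minimizers* and *weak Pareto minimizers* are defined in the same way, with $\operatorname{iri}\Theta$ replaced by $\operatorname{ri}\Theta$ (the interior relative to the closed affine hull) and by $\operatorname{int}\Theta$, respectively.

The main existence result of that paper, [2, Theorem 4.3], provides intrinsic relative minimizers under a Palais–Smale condition. It extends a theorem on weak minimizers from [1]; see also [11, Chapter 9]. Its proof rests on two variational principles for set-valued mappings, which have to be established first, and it passes to the limit by means of a *limiting monotonicity* assumption.

Our goal is to prove this theorem without those principles and without that assumption. We work with the *upper image*

$$A:=F(X)+\Theta\tag{1.2}$$

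and proceed in two steps. First, $A$ is closed, because minimizing the distance to a missing limit point would generate a Palais–Smale sequence. Second, a suitable descending ray therefore has a last point in $A$, and every value of $F$ below that point satisfies (1.1). The closest precedent for the first step is the finite-dimensional work of Kim, Mordukhovich, Phạm and Tuyen [8]. The second step uses a classical scalarization. Remark 4.5 gives detailed credits.

Section 2 collects the definitions and the classical results that we use. Section 3 proves that $A$ is closed. Section 4 derives the existence theorem and compares the argument with earlier ones.

We write $\mathbb B^*$ for the closed unit ball of a dual space. The product $X\times Z$ carries the sum norm, so its dual carries the maximum norm.

## 2 Basic Tools of Variational Analysis

A Banach space is *Asplund* if all its separable subspaces have separable duals. The product of two Asplund spaces is Asplund. For a subset $E$ of a Banach space $Y$, the *Fréchet normal cone* at $a\in E$ is

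$$\widehat N(a;E):=\Big\{y^*\in Y^*\ \Big|\ \limsup_{e\to a,\ e\in E}\frac{\langle y^*,e-a\rangle}{\|e-a\|}\le0\Big\}.\tag{2.1}$$

The following notions are those of [2]. The mapping $F$ is *epiclosed* if its epigraph

$$\operatorname{epi}F:=\{(x,z)\in X\times Z\mid z\in F(x)+\Theta\}$$

is closed. Note that $A$ is the projection of $\operatorname{epi}F$ onto $Z$. A subset of $Z$ is *quasibounded from below* if it lies in $M+\Theta$ for some bounded set $M$, and $F$ is quasibounded from below if $F(X)$ is. The *Fréchet subdifferential* $\widehat\partial F(x,y)$ at $(x,y)\in\operatorname{gph}F$ consists of those $x^*\in X^*$ for which some $z^*\in Z^*$ satisfies

$$(x^*,-z^*)\in\widehat N\big((x,y);\operatorname{epi}F\big),\qquad \|z^*\|=1,\qquad \langle z^*,\vartheta\rangle\ge0\ \text{ for all }\vartheta\in\Theta.\tag{2.2}$$

The last requirement is written $-z^*\in N(0;\Theta)$ in [2].

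**Definition 2.1 (refined subdifferential Palais–Smale condition).** The mapping $F$ satisfies this condition if $\{x_k\}$ has a convergent subsequence whenever

$$y_k\in F(x_k),\qquad x_k^*\in\widehat\partial F(x_k,y_k),\qquad\|x_k^*\|\to0,$$

and $\{y_k\}$ is quasibounded from below.

We use two classical results about real-valued functions. In both, $E$ is a nonempty closed subset of a Banach space $Y$.

**The Ekeland Principle** [3]. *Let $\varphi\colon E\to\mathbb R$ be lower semicontinuous and bounded below, and let $\varepsilon>0$. Then there is $a\in E$ with $\varphi(a)<\inf_E\varphi+\varepsilon$ that minimizes $\varphi+\varepsilon\|\cdot-a\|$ over $E$.*

**The Fuzzy Sum Rule** ([4]; see also [10, Theorem 2.33]). *Let $Y$ be Asplund, and let $a\in E$ minimize a convex Lipschitz function $\psi\colon Y\to\mathbb R$ over $E$. Then for every $\eta>0$ there are $b\in E$ and $c\in Y$ such that*

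$$\|b-a\|<\eta,\qquad\|c-a\|<\eta,\qquad 0\in\partial\psi(c)+\widehat N(b;E)+\eta\mathbb B^*.\tag{2.3}$$

This is the special case of the cited rule for the sum of $\psi$ and the indicator function of $E$. Here $\partial$ is the subdifferential of convex analysis. Recall that $\partial$ is additive on continuous convex functions, and that subgradients of a norm have dual norm at most one, with equality at every nonzero point.

## 3 Closedness of the Upper Image

The Palais–Smale condition refers to points of the graph, whereas the sum rule will give normals at points of the epigraph. The following observation, also made within the proof of [2, Theorem 4.3], connects the two.

**Proposition 3.1 (from epigraphical normals to subgradients).** *Let $y\in F(x)$, $\theta\in\Theta$, and $(x^*,-z^*)\in\widehat N((x,y+\theta);\operatorname{epi}F)$ with $z^*\neq0$. Then $x^*/\|z^*\|\in\widehat\partial F(x,y)$.*

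**Proof.** Translation by $(0,\theta)$ maps $\operatorname{epi}F$ into itself, sends $(x,y)$ to $(x,y+\theta)$, and preserves the quotients in (2.1). Hence $(x^*,-z^*)\in\widehat N((x,y);\operatorname{epi}F)$. For $\vartheta\in\Theta$, testing this inclusion on the points $(x,y+t\vartheta)$ with $t\downarrow0$ gives $\langle z^*,\vartheta\rangle\ge0$. Dividing by $\|z^*\|$ yields (2.2). $\triangle$

**Theorem 3.2 (closedness of the upper image).** *Let $X$ and $Z$ be Asplund. Suppose that $F\colon X\rightrightarrows Z$ is epiclosed, is quasibounded from below, and satisfies the refined subdifferential Palais–Smale condition. Then $A=F(X)+\Theta$ is closed.*

**Proof.** Suppose that $w\in(\operatorname{cl}A)\setminus A$. The function

$$\varphi(x,z):=\|z-w\|$$

is convex and $1$-Lipschitz on $X\times Z$. On the closed set $E:=\operatorname{epi}F$ it is strictly positive and has infimum zero.

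Fix $0<\varepsilon\le1/4$. The Ekeland principle gives a point $a\in E$ with $0<\varphi(a)<\varepsilon$ that minimizes $\psi:=\varphi+\varepsilon\|\cdot-a\|$ over $E$. Apply the fuzzy sum rule with $\eta:=\varphi(a)$ to obtain $b=(x,z)\in E$ and $c\in X\times Z$ satisfying (2.3). Since $\varphi$ is $1$-Lipschitz,

$$\varphi(c)>0\qquad\text{and}\qquad\|z-w\|=\varphi(b)<2\varepsilon.$$

By the first inequality, every element of $\partial\varphi(c)$ has the form $(0,q^*)$ with $\|q^*\|=1$. We also have $\partial\psi(c)\subset\partial\varphi(c)+\varepsilon\mathbb B^*$ and $\eta<\varepsilon$. Thus (2.3) provides such a $q^*$ and a normal $(x^*,-z^*)\in\widehat N(b;E)$ with

$$\|x^*\|\le2\varepsilon,\qquad\|q^*-z^*\|\le2\varepsilon.$$

In particular, $\|z^*\|\ge1/2$. Write $z=y+\theta$ with $y\in F(x)$ and $\theta\in\Theta$. By Proposition 3.1, $\widehat\partial F(x,y)$ contains an element of norm at most $4\varepsilon$.

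Taking $\varepsilon=1/(4k)$ for $k=1,2,\dots$, we obtain

$$(x_k,z_k)\in E,\quad z_k\to w,\quad y_k\in F(x_k),\quad x_k^*\in\widehat\partial F(x_k,y_k),\quad\|x_k^*\|\le1/k.$$

The sequence $\{y_k\}\subset F(X)$ is quasibounded from below. By the Palais–Smale condition, a subsequence of $\{x_k\}$ converges to some $\bar x$. Since $E$ is closed, $(\bar x,w)\in E$. Hence $w\in A$, a contradiction. $\triangle$

## 4 Existence of Relative Minimizers

The next theorem contains [2, Theorem 4.3]. Its hypotheses are those of that result, with limiting monotonicity omitted.

**Theorem 4.1 (existence of intrinsic relative minimizers).** *Let $X$ and $Z$ be Asplund, and let $\Theta\subset Z$ be a closed convex cone with $\Theta\setminus(-\Theta)\ne\emptyset$ and $\operatorname{iri}\Theta\ne\emptyset$. Suppose that $F\colon X\rightrightarrows Z$ has nonempty graph, is epiclosed, is quasibounded from below, and satisfies the refined subdifferential Palais–Smale condition. Then for every $z_0\in F(X)$ there is an intrinsic relative minimizer $(\bar x,\bar z)$ of $F$ with $\bar z\le z_0$.*

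**Proof.** Fix $\xi\in\Theta\setminus(-\Theta)$ and put

$$T:=\{t\ge0\mid z_0-t\xi\in A\}.$$

This set contains $0$ and is closed by Theorem 3.2. To see that it is bounded, take a bounded set $M$ with $A\subset M+\Theta$. For each positive $t\in T$ there is $m_t\in M$ with $t^{-1}(z_0-m_t)-\xi\in\Theta$. If $T$ were unbounded, letting $t\to\infty$ in $T$ would give $-\xi\in\Theta$, contrary to the choice of $\xi$.

Let $\bar t:=\max T$, and write

$$z_0-\bar t\xi=\bar z+\theta_0\qquad\text{with }(\bar x,\bar z)\in\operatorname{gph}F,\quad\theta_0\in\Theta.$$

Then $\bar z\le z_0$. Suppose that (1.1) fails, so that $\bar z-\theta\in F(X)$ for some $\theta\in\operatorname{iri}\Theta$. The subspace $\operatorname{cone}(\Theta-\theta)$ contains $\xi=(\theta+\xi)-\theta$, and hence it contains $-\xi$. As $\xi\neq0$, this means that $\theta-s\xi\in\Theta$ for some $s>0$. Therefore

$$z_0-(\bar t+s)\xi=(\bar z-\theta)+(\theta-s\xi)+\theta_0\in F(X)+\Theta=A,$$

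which contradicts the maximality of $\bar t$. $\triangle$

We also recover [2, Corollaries 4.4 and 4.5], again without limiting monotonicity.

**Corollary 4.2 (primary relative and weak Pareto minimizers).** *Under the assumptions of Theorem 4.1, $F$ has a primary relative minimizer if $\operatorname{ri}\Theta\ne\emptyset$, and a weak Pareto minimizer if $\operatorname{int}\Theta\ne\emptyset$.*

**Proof.** Combine (1.1) with the inclusions $\operatorname{int}\Theta\subset\operatorname{ri}\Theta\subset\operatorname{iri}\Theta$. $\triangle$

The omitted *limiting monotonicity condition* reads as follows. Whenever $(x_k,z_k)\in\operatorname{gph}F$, $x_k\to\bar x$ with $F(\bar x)\ne\emptyset$, and $z_{k+1}\le z_k$ for all $k$, some Pareto minimal point of $F(\bar x)$ lies below every $z_k$. Here $\bar z$ is Pareto minimal in a set $S$ if $(\bar z-\Theta)\cap S=\{\bar z\}$. This condition does not follow from the remaining hypotheses, even for pointed cones with nonempty interior.

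**Example 4.3 (existence without limiting monotonicity).** Let $X=\mathbb R$, and let $Z$ be the space of convergent real sequences with the supremum norm. Its dual is separable, so it is Asplund. Let $\Theta$ be the cone of nonnegative sequences. Put $F(x):=\emptyset$ for $x\ne0$ and

$$F(0):=\{z\in Z\mid z_n\ge-1\text{ for all }n,\ \lim z_n\ge0\}.$$

The set $F(0)=F(0)+\Theta$ is closed and lies in $(-1,-1,\dots)+\Theta$. The Palais–Smale condition holds trivially, so Theorem 4.1 applies.

However, each $z\in F(0)$ has a coordinate greater than $-1$, and lowering that coordinate to $-1$ keeps the point in $F(0)$. Thus $F(0)$ has no Pareto minimal point, and limiting monotonicity fails already for constant sequences. The example also shows that Theorem 4.1 cannot assert the existence of Pareto minimizers.

**Remark 4.4 (comparison with the original proof).** The proof in [2] has four main components:

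- A set-valued Ekeland principle [2, Theorem 3.5] is proved and then applied inductively to build a sequence with decreasing values.
- A set-valued subdifferential variational principle [2, Theorem 3.6] is derived from it and from the extremal principle, and is applied to perturbations of $F$.
- The perturbations are removed by a fuzzy intersection rule in $X\times Z\times Z$, followed by multiplier estimates in two cases.
- Limiting monotonicity supplies a value of $F$ at the limit point.

None of these is needed above. Decreasing values need not converge, which is why [2] requires limiting monotonicity. In Theorem 3.2 the points $z_k$ converge by construction, so epiclosedness suffices. We also perturb only a scalar function, so the normals obtained are already normals to $\operatorname{epi}F$. Finally, the fuzzy sum rule is equivalent to the extremal principle [10, Chapter 2], so it is no stronger than the tool quoted in [2].

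**Remark 4.5 (sources of the ideas).** Applying the Ekeland principle to the distance from a target value is a standard device in metric regularity theory; see Ioffe [7]. Palais–Smale conditions for mappings, as opposed to functionals, were developed by Rabier [13].

In vector optimization with $f\colon\mathbb R^n\to\mathbb R^m$ and $\Theta=\mathbb R^m_+$, closedness of bounded sections of the image was derived from Palais–Smale conditions in [9, Theorem 3.2] for polynomial $f$, and in [8, Theorem 3.1] for locally Lipschitz $f$. The proof of [8, Theorem 4.1] applies the Ekeland principle to the distance from an unattained value, as we do in Theorem 3.2. Those papers obtain Pareto solutions by using compactness in the image space, which is not available here. Ha [6] used a different scalarization, the signed distance, to obtain Henig proper minimizers and super minimizers of set-valued mappings under conditions of Palais–Smale type.

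Moving as far as possible along a fixed direction is the scalarization of Pascoletti and Serafini [12] and of Gerth and Weidner [5]. The two elementary facts about cones in the proof of Theorem 4.1, namely that quasiboundedness prevents infinite descent along $\xi$ and that $\theta-s\xi\in\Theta$ for some $s>0$, are also used in [2].

The contribution of this note is to show that the upper image is closed in the generality of [2], and that this closedness can replace the set-valued variational principles in the proof of the existence theorem.
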